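# A Short Proof of the Logarithmic Cost Bound for Adaptive Seed Selection under Independent Cascade

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive minimum cost seed selection (AMCSS) buys seed users in rounds until $\eta$ users are influenced. Guo, Feng, Li and Shi state that their method GAAS, which buys $b$ seeds per round, has expected cost at most $\frac{2\ln\eta}{\alpha}\mathbb E[c(\pi^o)]+b+1$. Here $\alpha$ is the approximation factor of one round, and $\pi^o$ is the best policy with the same per-round cost.

We give a short proof of this inequality and lower the coefficient $2/\alpha$ to $1+1/\alpha$. We assume the independent cascade model, independent samples in each round with a sufficiently large sample cap, and a benchmark whose payment per round is at least the largest per-round cost of GAAS. The proof bounds the influence bought above each price and integrates over prices.

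We also show that, for greedy selection with exact influence values, the inequality fails under the linear threshold model and fails when costs are matched round by round. The sample reuse step of GAAS does not produce exactly the assumed distribution, and our proof does not cover it.

## 1 INTRODUCTION

An advertiser on a social network pays a few users, the *seeds*, to start a cascade. In AMCSS, the advertiser observes each cascade before buying more seeds, and must reach $\eta$ users at the least expected cost. The method ASTI [13] selects seeds greedily from sampled *multi-root reverse reachable sets* (mRR-sets), with a stated ratio of order $\ln^2\eta$. Its GPU successor GAAS [7] handles non-uniform costs and states the stronger guarantee

$$\mathbb E[c(\mathrm{GAAS})]\le \frac{2\ln\eta}{\alpha}\,\mathbb E[c(\pi^o)]+b+1,\tag{1}$$

where $\alpha=(1-\epsilon)(1-1/e)\rho_b$ and $\rho_b=1-(1-1/b)^b$ [7, Theorem 4.6].

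The proof outlined in [7] follows Esfandiari et al. [5]. It first analyzes a budgeted maximization problem. It then tunes the budget, turns expected influence into a success probability, and pays separately for failure.

We bound the cost directly. Define the *price* of a round as its cost per unit of expected influence. Once the greedy price exceeds $t$, every batch is expensive, yet the benchmark still reaches the target. Hence the expected influence bought at prices above $t$ is at most $\mathrm{OPT}/(\alpha t)$. Integrating over $t$ produces the logarithm. No budgeted problem or recurrence over rounds is needed.

Our contributions are as follows.

- We prove (1), with a smaller constant, for all node costs and batch sizes (Theorem 4.4). We assume the independent cascade model, independent samples with a sufficiently large cap, and a benchmark that pays in every round at least the largest per-round cost of GAAS. The core is Lemmas 4.1 and 4.2.
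- We verify that, with such samples, the acceptance test of GAAS remains valid for non-uniform costs (Lemma 4.3). No lemma of [7] is used.
- We show that greedy selection with exact influence values violates (1) under the linear threshold model, and also against a benchmark whose cost is matched round by round (Section 5).

We fall short of the implemented GAAS in one further respect. The analysis in [7] treats reused mRR-sets as newly drawn ones, and we assume newly drawn ones. Example 5.3 shows that the two distributions differ. We leave open whether (1) survives that difference.

## 2 PRELIMINARIES

### 2.1 Influence Diffusion Models

Let $G=(V,E)$ be a directed graph with $n$ nodes, edge probabilities $p(e)$, and node costs $c(v)\in(0,1]$. Write $c(T)=\sum_{v\in T}c(v)$. In the *independent cascade* (IC) model [10], each edge $e$ is live independently with probability $p(e)$. The outcome is a *realization*, and seeds activate all nodes they reach along live edges. We use IC except in Example 5.1.

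That example uses the *linear threshold* (LT) model. There each node draws a uniform threshold in $[0,1]$, and becomes active once the weights of the edges from its active in-neighbors sum to at least that threshold.

### 2.2 Adaptive Minimum Cost Seed Selection

Fix an integer $\eta\in[1,n]$. In each round, a *policy* seeds a nonempty batch of inactive nodes and observes the cascade. It stops when at least $\eta$ nodes are active.

At the start of round $i$, let $G_i$ be the subgraph induced by the set $V_i$ of inactive nodes. Let $n_i=|V_i|$, and let $\eta_i=\eta-(n-n_i)\le n_i$ be the remaining target. The *gain* $g_i$ is the number of nodes activated in round $i$, truncated at $\eta_i$. Thus $\sum_{j\ge i}g_j=\eta_i$. For $T\subseteq V$, define

$$\Delta_i(T)=\mathbb E\big[\min\{\eta_i,\ \text{number of nodes reached from }T\cap V_i\}\big],$$

where the expectation is over a fresh realization of $G_i$.

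The *history* $\mathcal H_i$ records the random choices made up to the selection of the batch $S_i$, and the states of all edges whose tails are then active. Whether a given history occurs does not depend on any other edge. Conditioned on it, the other edges are therefore still independent with their original probabilities. In particular,

$$\mathbb E[g_i\mid\mathcal H_i]=\Delta_i(S_i).\tag{2}$$

**Definition 2.1 (Benchmark).** Let $B$ bound the cost of every batch that GAAS selects, and put $w(T)=\max\{c(T),B\}$. For a policy $\sigma$ with batches $T_1,T_2,\dots$, let
$$W(\sigma)=\mathbb E\Big[\sum_j w(T_j)\Big].$$

If $\sigma$ spends $B$ in every round, then $W(\sigma)=\mathbb E[c(\sigma)]$. So when GAAS has a constant per-round cost, as with equal node costs, this covers the benchmark $\pi^o$ of (1) literally. When the cost varies, we match the benchmark to its largest value. Example 5.2 explains this choice.

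### 2.3 mRR-sets and GAAS

An mRR-set of $G_i$ is the set of nodes that reach, in a fresh realization, a uniformly random set of roots. The number of roots is $n_i/\eta_i$, rounded randomly to an adjacent integer so as to keep this mean. Let $q(T)$ be the probability that $T$ meets an mRR-set. Tang et al. [13, Theorem 3.3] prove that, for every $T\subseteq V_i$,

$$(1-1/e)\,\Delta_i(T)\le\eta_i\,q(T)\le\Delta_i(T).\tag{3}$$

Given $\theta$ samples, let $\Lambda(T)$ count those that $T$ meets. GAAS builds a batch $S$ by adding, $b$ times, the node of largest marginal coverage per unit cost. If fewer than $b$ nodes remain, it takes them all. It tries at most $H$ sample sizes, fixed at the start of the round and doubling up to a cap $\theta_{\max}$. Put $a_2=\ln(3Hn_i)$, $a_1=a_2+\ln\binom{n_i}{b}$, and

$$L(y)=\Big(\sqrt{y+2a_1/9}-\sqrt{a_1/2}\Big)^2-\frac{a_1}{18},\qquad U(y)=\Big(\sqrt{y+a_2/2}+\sqrt{a_2/2}\Big)^2 .$$

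The batch is accepted at the cap, or earlier if

$$L(\Lambda(S))>\rho_b(1-\hat\epsilon)\,U(\Lambda(S)/\rho_b),\tag{4}$$

where $\hat\epsilon\le\epsilon$ and $\epsilon\in(0,1)$ is the error parameter. The functions $L$ and $U$ are the confidence bounds of [14], obtained by solving the Chernoff–Bernstein inequalities for the mean. If $\Lambda$ is binomial with mean $m$, then

$$\Pr[m<L(\Lambda)]\le e^{-a_1},\qquad \Pr[m>U(\Lambda)]\le e^{-a_2}.\tag{5}$$

**Sampling assumption.** Given the past, the samples of round $i$ are independent mRR-sets of $G_i$, and $\theta_{\max}\ge 12n_ia_1/(b\epsilon^2)$.

The first condition describes the regenerating variant $\mathrm{GAAS}_{gen}$ of [7], to which GAAS is there taken to be equivalent. The second fixes a parameter for which [7] gives no formula.

## 3 RELATED WORK

**Deterministic Covering.** Charging a greedy cover through prices is classical [4]. Our proof is a stochastic version of Lovász's argument [12], which bounds the number of elements covered at each price level or above and then sums over levels.

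**Adaptive Covering.** Golovin and Krause [6] introduced adaptive submodularity and the device of running the benchmark after the greedy policy. Their ratios $1+\ln\eta$ and $(1+\ln\eta)^2$ fail for general adaptive submodular functions [8], although $1+\ln\eta$ holds for independent items [9].

The closest work is that of Esfandiari et al. [5]. They stop the greedy policy at a threshold and bound what the benchmark can still gain, and Lemma 4.1 adapts that step. They then calibrate thresholds, with random tie-breaking, to prescribed expected costs, solve a recurrence, and pass to a success probability. Weitzman and Sabato [15] prove in full that the calibration exists and extend the method to approximate greedy policies. Lemma 4.2 replaces these later steps by one integral.

Al-Thani et al. [1] obtain the ratio $4(1+\ln\eta)$ for sequential greedy selection, with no additive term, by comparing non-completion probabilities through a double integral. Their method also bounds higher moments, which we do not address.

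**Batches and Diffusion Models.** Comparing a batch policy with a batch benchmark goes back to Chen and Krause [3]. Chen et al. [2] note that LT is not adaptive submodular. Example 5.1 is in the spirit of their adaptivity gap constructions.

## 4 ANALYSIS OF GAAS

### 4.1 Overview

Fix a policy $\sigma$ and write $W=W(\sigma)$. Indexed quantities such as $\eta_i$ and $\Delta_i$ refer to the run of GAAS.

Call round $i$ *regular* if $\eta_i>b$. Seeds are themselves activated, so only the last round can be irregular, and it costs at most $b$. The *price* of a regular round is
$$p_i=c(S_i)/\Delta_i(S_i).$$
Since $\Delta_i(S_i)\ge b\ge c(S_i)$, we have $0<p_i\le1$. A regular round is *good* if no batch is much better value than $S_i$, meaning that

$$\Delta_i(T)\le\frac{w(T)}{\alpha\,p_i}\quad\text{for all }T\subseteq V.\tag{6}$$

Otherwise it is *bad*. The history $\mathcal H_i$ determines both the price of round $i$ and whether it is good. We first bound the cost of the good rounds, and then show that bad rounds are rare.

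### 4.2 The Cost of Good Rounds

Let $Y(t)$ be the total gain of the good rounds whose price exceeds $t$.

**Lemma 4.1.** *Under IC, $\mathbb E[Y(t)]\le W/(\alpha t)$ for every $t>0$.*

*Proof.* Let $\tau$ be the first good round with price above $t$. If there is none, then $Y(t)=0$. Otherwise $Y(t)\le\eta_\tau$. Fix a history $\mathcal H$ at which round $\tau$ occurs, and let $A$ be its active set.

Run $\sigma$ from scratch on the same realization. Let $D_j$ be the set it has activated after $j$ rounds, and put $X_j=\min\{\eta,|A\cup D_j|\}$. This quantity rises from $\eta-\eta_\tau$ to $\eta$.

Condition on $\mathcal H$ and on the history of $\sigma$ up to its choice of $T_j$. Only edges with tails in $A\cup D_{j-1}$ have been exposed, and no live edge leaves this set. The nodes added in step $j$ are therefore those reached from $T_j$ in a fresh realization of $G-(A\cup D_{j-1})$, which is an induced subgraph of $G_\tau$. Also $X_j-X_{j-1}\le\eta_\tau$. So the conditional mean of $X_j-X_{j-1}$ is at most $\Delta_\tau(T_j)$, which is at most $w(T_j)/(\alpha t)$ by (6). Summing over $j$ gives

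$$\eta_\tau\le\frac1{\alpha t}\,\mathbb E\Big[\sum_j w(T_j)\ \Big|\ \mathcal H\Big].$$

The histories at which round $\tau$ occurs are mutually exclusive. Multiply by $\Pr[\mathcal H]$ and sum over them. ∎

**Lemma 4.2.** *Under IC, the expected total cost of the good rounds is at most $1+(W/\alpha)\ln\eta$.*

*Proof.* By (2), $c(S_i)=\mathbb E[p_ig_i\mid\mathcal H_i]$. Write $p_i=\int_0^1\mathbb I_{\{p_i>t\}}\,dt$. Using $Y(t)\le\eta$ and Lemma 4.1,

$$\mathbb E\sum_{i\text{ good}}c(S_i)=\mathbb E\sum_{i\text{ good}}p_ig_i=\int_0^1\mathbb E[Y(t)]\,dt\le\int_0^{1/\eta}\eta\,dt+\int_{1/\eta}^1\frac{W}{\alpha t}\,dt=1+\frac W\alpha\ln\eta.\qquad∎$$

### 4.3 The Per-Round Guarantee

The next lemma is the usual sampling analysis [13, 14], combined with the greedy inequality for budgeted coverage [11]. We include it because [13] treats only unit costs.

**Lemma 4.3.** *Under IC and the sampling assumption, a regular round $i$ is bad with probability at most $1/n_i$, given the past.*

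*Proof.* Let $T^*\subseteq V_i$ maximize $q(T)/w(T)$. This set is fixed before sampling. Put $s=c(S_i)/w(T^*)\in(0,1]$. It suffices to show that

$$q(S_i)\ge(1-\epsilon)\rho_b\,s\,q(T^*).\tag{7}$$

Indeed, (7) and (3) give $\Delta_i(S_i)/c(S_i)\ge\alpha\Delta_i(T)/w(T)$ for all $T\subseteq V_i$, and adding active nodes to $T$ can only increase $w(T)$.

*Greedy step.* Let $u_1,\dots,u_b$ be the nodes of $S_i$ in order of selection, and put $r_j=\Lambda(T^*)-\Lambda(\{u_1,\dots,u_j\})$. At step $j$, the marginal coverages of the nodes of $T^*$ sum to at least $r_{j-1}$. None of these nodes has a better ratio than $u_j$, so
$$r_{j-1}\le w(T^*)\,\frac{r_{j-1}-r_j}{c(u_j)}.$$
Thus $r_j\le(1-c(u_j)/w(T^*))\,r_{j-1}$, and the AM–GM inequality gives $r_b\le(1-s/b)^b\Lambda(T^*)$. Since $1-(1-s/b)^b$ is concave on $[0,1]$,

$$\Lambda(S_i)\ge\rho_b\,s\,\Lambda(T^*).\tag{8}$$

*Acceptance before the cap.* Suppose that $\theta q(S)\ge L(\Lambda(S))$ for all $b$-sets $S$, and that $\theta q(T^*)\le U(\Lambda(T^*))$. The function $U$ is increasing and satisfies $U(sy)\ge sU(y)$. So (4) and (8) give (7):
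$$\theta q(S_i)\ge\rho_b(1-\epsilon)\,U(s\Lambda(T^*))\ge\rho_b(1-\epsilon)\,s\,\theta q(T^*).$$

*Acceptance at the cap.* Suppose that $\Lambda(S)\le(1+\epsilon/2)\theta q(S)$ for all $b$-sets $S$, and that $\Lambda(T^*)\ge(1-\epsilon/2)\theta q(T^*)$. Then (8) gives (7), since $(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$.

*Failure probability.* Every $b$-set has $q\ge b/n_i$, because each sample contains a uniformly random root. The same holds for $T^*$, since $w(T^*)\ge B=w(S_i)$ implies $q(T^*)\ge q(S_i)$. By the Chernoff bound, each inequality supposed at the cap fails with probability at most $\exp(-\epsilon^2\theta b/(12n_i))\le e^{-a_1}$. Before the cap we use (5). At each sample size, the suppositions therefore fail with probability at most
$$\binom{n_i}{b}e^{-a_1}+e^{-a_2}=\frac{2}{3Hn_i}.$$
A union bound over the $H$ sizes completes the proof. ∎

### 4.4 The Complete Guarantee

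**Theorem 4.4.** *Assume the IC model and the sampling assumption, and let every batch of GAAS cost at most $B$. Then every policy $\sigma$ satisfies*

$$\mathbb E[c(\mathrm{GAAS})]\le\Big(\frac{W(\sigma)}{\alpha}+B\Big)\ln\eta+b+1\le\Big(1+\frac1\alpha\Big)W(\sigma)\ln\eta+b+1 .$$

*In particular, (1) holds for every policy $\pi^o$ that pays at least $B$ in each round.*

*Proof.* The irregular round costs at most $b$, and Lemma 4.2 bounds the good rounds. Over the regular rounds, the values $\eta_i\le n_i$ are distinct integers in $[2,\eta]$. By Lemma 4.3, the bad rounds have expected cost at most
$$B\;\mathbb E\sum_{i\text{ regular}}\frac1{n_i}\le B\sum_{k=2}^{\eta}\frac1k\le B\ln\eta .$$
Adding the three bounds gives the first inequality. The second follows from $B\le W(\sigma)$, and (1) follows from $\alpha\le1$. ∎

**Discussion.** Only Lemma 4.3 involves samples, so any way of choosing batches that satisfies its conclusion inherits the theorem. One may also take an arbitrary $B>0$ and call a round good or bad only if it costs at most $B$. The same proof then bounds the expected total cost of the rounds that cost at most $B$.

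Lemmas 4.1 and 4.2 hold for any nonnegative charge $w$. Consider greedy selection under IC with $b=1$ and exact values of $\Delta_i$. Since $\Delta_i$ is subadditive, (6) holds in every regular round with $w=c$ and $\alpha=1$. The expected cost is then at most $\mathrm{OPT}\cdot\ln\eta+2$, where $\mathrm{OPT}$ is the unrestricted adaptive optimum.

## 5 LIMITS OF THE GUARANTEE

The examples below explain our assumptions and are not needed for Theorem 4.4. *Exact greedy* is the selection rule of GAAS with $\Delta_i$ in place of $\Lambda$. We keep $\epsilon$ fixed, so $1/\alpha=O(1)$. Edges have probability or weight 1 unless stated otherwise.

### 5.1 The LT Model

**Example 5.1.** Let $D=2^d$, $b=1$ and $\eta=D^2$. Take $D$ complete binary trees of depth $d$, with an edge of weight $1/2$ from each child to its parent. Each root points to $D$ private nodes. Add $D^2/4$ stars, each consisting of a center that points to three private nodes. Tree leaves and star centers cost $1/D$, and all other nodes cost 1.

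While the trees are untouched, the gain-to-cost ratio is $4D$ for a center, less than $3D$ for a tree leaf, and at most $D+2$ for any other node. Exact greedy therefore buys all the centers and pays $2^d/4$.

Another policy activates each root recursively, buying only leaves. To activate an internal node, it activates the left child. With probability $1/2$ this fails, and it then activates the right child, which surely succeeds. It buys $(3/2)^d$ leaves per tree in expectation, so its expected cost is at most $(3/2)^d$.

Both policies pay exactly $1/D$ per round. The right side of (1) is $O(d\,(3/2)^d)$, so exact greedy violates (1) for large $d$.

### 5.2 Matching Costs Round by Round

One could read (1) as requiring the $j$-th batch of $\pi^o$ to cost the same as the $j$-th greedy batch. Under this reading, exact greedy violates (1) even under IC.

**Example 5.2.** Let $b$ be large and put $N=b^5$. *Cheap* nodes cost $\gamma=b^{-3}$, and all other nodes cost 1. The graph has three parts.

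- The *core* has a cheap node $u$, with an edge of probability $1-1/N$ to each of $N$ cheap nodes $v_k$. Each $v_k$ points to $3b$ private nodes. Let $K$ be the size of the core.
- There are $2b$ *columns*, of sizes $2K,4K,\dots,2^{2b}K$. Each column has its own cheap *decoy*, which points to all of it. Two cheap nodes $o_1,o_2$ point to complementary halves of every column.
- There are $b$ isolated nodes.

Let $\eta$ be the total size of the core and the columns. Let $X$ count the $v_k$ whose edge from $u$ is not live. Then $\mathbb E X=1$, $\Pr[X\ge1]>0.6$, and $\Pr[X>b]\le1/b!$.

The decoy of the largest uncovered column always has the best ratio. So exact greedy spends rounds 1 and 2 on the decoys, paying $b\gamma$ each time.

In round 3 it first picks $u$. After that, each remaining core node has marginal ratio at most $(3b+1)/(N\gamma)<1/2$. Each of $o_1$, $o_2$ and the isolated nodes has marginal gain $\Pr[X\ge1]>0.6$, because fewer than $3b$ nodes outside the core and columns are used. The batch is thus completed by $o_1,o_2$ and $b-3$ isolated nodes.

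If $X\ge1$, a fourth round is needed, and only $X$ cheap nodes remain. The expected cost is therefore at least $(b-3)+(0.6b-1)=1.6b-4$.

Another policy starts with $u,o_1,o_2$ and $b-3$ decoys, which finishes if $X=0$. If $1\le X\le b$, it finishes in round 2 by buying the missed $v_k$ and $b-X$ decoys. If $X>b$, it buys $b$ decoys, and then the last three decoys together with the same $b-3$ isolated nodes. It now has the same active set as exact greedy and copies it from then on.

Every round of this policy costs exactly as much as the corresponding greedy round. Since $n=2^{O(b)}$, its expected cost is at most $2b\gamma+n/b!=O(b^{-2})$. The right side of (1) is then $b+1+O(1/b)$, which is less than $1.6b-4$.

### 5.3 Reusing Samples

The update rule of [7] keeps a sample that contains no newly activated node, adding roots if needed. Otherwise it keeps the surviving roots, replenishes them, and repeats the reverse search with new randomness.

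**Example 5.3.** Take the path $x\to y\to z$ with both probabilities $1/2$ and $\eta=3$, so each sample has one root. Update a sample rooted at $z$ for the activated set $\{x\}$. With probability $1/4$ it equals $\{y,z\}$ and is kept. With probability $1/4$ it contains $x$ and is redrawn. The updated sample contains $y$ with probability $1/4+1/8=3/8$, whereas a fresh sample rooted at $z$ does so with probability $1/2$.

The update rule therefore does not meet the sampling assumption. This does not by itself refute (1) for the implementation.

## 6 CONCLUSION

We proved the cost bound of GAAS, with a smaller constant, under IC with independent samples, a sufficiently large sample cap, and a benchmark paying at least the largest per-round cost of GAAS. The logarithm comes from one stopping argument and one integral over prices. For exact greedy, the bound extends neither to LT nor to costs matched round by round. A guarantee for reused samples remains open.
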